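# A Pigeonhole Proof of Optimal Pricing for Lipschitz Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the task of learning an $L$-Lipschitz function $f:[0,1]^d\to[0,1]$ at adversarially chosen points, when all that is revealed about a guess is whether it was too high. Mao, Paes Leme and Schneider showed that the optimal regret over $T$ rounds is $\Theta((LT)^{d/(d+1)})$ for the pricing loss. For the symmetric loss, they showed that it is $\Theta(LT^{(d-1)/d})$ when $d>1$ and $O(L\log T)$ when $d=1$. Their proofs track an adaptively refined partition of the domain.

We derive all three upper bounds from one lemma: when the learner bisects its interval of feasible values, the $n$-th longest interval it ever bisects has length at most $48Ln^{-1/d}$. The lemma follows by a short induction from the pigeonhole principle. We also prove the lower bounds, so the treatment is self-contained.

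## 1 Introduction

A seller who posts a price learns one bit about the buyer's valuation, and that bit can cost her the sale. When the products differ from day to day, she must also transfer what she has learned about one product to others. A Lipschitz assumption makes this possible without fixing a parametric model.

Mao, Paes Leme and Schneider [8] determined the optimal regret in this setting. In their model the product in round $t$ has features $x_t\in[0,1]^d$, and it sells exactly when its price is at most $f(x_t)$, for an unknown $L$-Lipschitz function $f$. We give a simpler proof of their main theorem and of its companion for the symmetric loss. For $L\ge1$ and every $d$ and $T$, we prove the following.

- For the pricing loss, regret $49(LT)^{d/(d+1)}$ is achievable. If $L\le T^{1/d}$, no algorithm guarantees less than $\frac18(LT)^{d/(d+1)}$ (Theorems 4 and 6).
- For the symmetric loss with $d>1$, regret $48LT^{(d-1)/d}$ is achievable. If $L\le T^{1/d}$, no algorithm guarantees less than $\frac14LT^{(d-1)/d}$ (Theorems 2 and 5).
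- For the symmetric loss with $d=1$, regret $24L(1+\ln T)$ is achievable. If $L\le T$, regret $\Omega(L\sqrt{\log(T/L)})$ is unavoidable (Theorems 2 and 7).

These statements recover Theorems 2–8 of [8], with constants independent of the dimension. As in [8], the case $L<1$ requires an additive term (Appendix A).

The simplification is in the upper bounds. The proof in [8] maintains a tree of boxes, a range of values for each box, and a rule for splitting boxes. Three lemmas show that the ranges are valid, that they shrink neither too slowly nor too quickly, and that they stay comparable in length to their boxes. Regret is then charged to boxes and summed over depths, separately for each loss. A further reduction supplies the dependence on $L$ for the symmetric loss. The same paper proposes a partition-free *midpoint algorithm*, but analyzes it by reintroducing the tree, and does so only for $d=1$ and the symmetric loss.

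We analyze the midpoint algorithm directly, with no tree and no sum over scales. If two rounds have nearby contexts, then the later one has at most about half the uncertainty of the earlier one. We sort the rounds by uncertainty and use the pigeonhole principle to find such a pair among rounds of similar rank. This yields a single estimate that serves for both losses in all dimensions. In particular, it proves the extensions of the midpoint algorithm that [8] states without proof.

Section 2 contains the whole upper bound argument. Section 3 treats the lower bounds, and Section 4 applies the results to populations of buyers.

### 1.1 Related Work

Regret in posted pricing was first studied by Kleinberg and Leighton [5]. For linear valuations, Cohen, Lobel and Paes Leme [1] use the rule that we follow here: bisect when the feasible interval is long, and post its lower endpoint otherwise. Liu, Paes Leme and Schneider [6] obtain nearly optimal bounds in the linear case. They also treat general hypothesis classes, although that framework excludes the pricing loss.

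For Lipschitz valuations the closest work is [8], which contains the only earlier proof of the sharp pricing bound that we know of. Our algorithm and the designs of our hard instances come from that paper. So does the observation that a bisection halves the uncertainty up to a Lipschitz error. Zuo [10] describes a simpler algorithm on a fixed grid, whose pricing bound is larger by a factor of $\log T$. Our contribution is the induction on ranks in Lemma 3, which gives the sharp bound without adaptive refinement.

A second line of work reveals $f(x_t)$ after each round. There, Geneson and Zhou [3] use a pigeonhole count over dyadic cubes, and Doron-Arad, Mehalel and Mossel [2] analyze an algorithm based on Lipschitz envelopes. The one-dimensional rate $\sqrt{\log T}$ is known in that model (Long [7]; see also [2]). Our proof of Theorem 7 borrows the idea of tracking the mean squared slope from Kimber and Long [4] and from [7]. Finally, sorting confidence widths in order to bound their sum is familiar from the eluder dimension analysis of Russo and Van Roy [9].

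### 1.2 The learning problem

Throughout, $\|\cdot\|$ denotes the $\ell_\infty$ norm.

**Definition 1.** *We call $f:[0,1]^d\to[0,1]$ $L$-Lipschitz when $|f(x)-f(x')|\le L\|x-x'\|$ holds for every pair $x,x'$.*

The learner knows $d$, $L$ and $T$, while an $L$-Lipschitz function $f$ is hidden. In round $t$ an adversary, who may be adaptive, presents a context $x_t\in[0,1]^d$. The learner names a number $y_t$ and is told whether $y_t\le f(x_t)$. The *regret* is the sum over the $T$ rounds of one of the following nonnegative losses.

**Symmetric loss.** The learner pays $|f(x_t)-y_t|$.

**Pricing loss.** The learner pays $f(x_t)-y_t$ if $y_t\le f(x_t)$, and pays $f(x_t)$ otherwise.

## 2 An algorithm for learning a Lipschitz function

In this section $L\ge1$. We use the same algorithm for both losses, changing only its threshold.

---

**Algorithm 1** The midpoint algorithm of [8], with threshold $\varepsilon\ge0$.

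In each round $t=1,\dots,T$:

1. Receive $x_t$ and compute
$$a_t=\max\big(\{0\}\cup\{y_s-L\|x_t-x_s\| : s<t,\ y_s\le f(x_s)\}\big),$$
$$b_t=\min\big(\{1\}\cup\{y_s+L\|x_t-x_s\| : s<t,\ y_s> f(x_s)\}\big).$$
2. Let $w_t=b_t-a_t$ be the *width* of the round.
3. If $w_t\ge\varepsilon$, *bisect*: guess $y_t=(a_t+b_t)/2$. Otherwise guess $y_t=a_t$.

---

Because $f$ is $L$-Lipschitz, we always have $0\le a_t\le f(x_t)\le b_t\le1$.

### 2.1 Symmetric Loss

**Theorem 2.** *With $\varepsilon=0$, the regret of Algorithm 1 for the symmetric loss is at most $24L(1+\ln T)$ if $d=1$, and at most $48LT^{(d-1)/d}$ if $d>1$.*

This theorem and the pricing theorem both follow from the next lemma, which holds for every threshold.

**Lemma 3.** *Rank the bisecting rounds by width, so that their widths are $w_{(1)}\ge w_{(2)}\ge\dots\ge w_{(N)}$. Then $w_{(n)}\le48Ln^{-1/d}$ for all $n\le N$.*

*Proof.* Let $s<t$ be bisecting rounds, and put $D=L\|x_s-x_t\|$. The triangle inequality gives $a_t\ge a_s-D$ and $b_t\le b_s+D$. The feedback from round $s$ also gives either $a_t\ge y_s-D$ or $b_t\le y_s+D$. Since $y_s$ is the midpoint of $[a_s,b_s]$, in both cases
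$$w_t\le \tfrac12w_s+2L\|x_s-x_t\|. \tag{1}$$

We now induct on $n$. For $n\le3$ the claim holds because all widths are at most $1\le16L$.

For $n\ge4$, cut $[0,1]^d$ into $m^d$ cubes of side $1/m$, where
$$m=\lfloor (n/4)^{1/d}\rfloor\ge\tfrac12(n/4)^{1/d}\ge n^{1/d}/8.$$
There are at most $n/4$ cubes, and more than $n/4$ rounds have rank in $\{\lceil3n/4\rceil,\dots,n\}$. Hence two of these rounds, say $s<t$, have their contexts in the same cube. By (1) and the induction hypothesis at $\lceil3n/4\rceil<n$,
$$w_{(n)}\le w_t\le\frac12w_{(\lceil3n/4\rceil)}+\frac{2L}{m}\le\Big(24\cdot(4/3)^{1/d}+16\Big)Ln^{-1/d}\le48Ln^{-1/d}.\qquad\square$$

*Proof of Theorem 2.* Every round bisects and loses at most half its width. By Lemma 3, the regret is at most $24L\sum_{n=1}^Tn^{-1/d}$. For $d=1$ the sum is at most $1+\ln T$. For $d>1$ it is at most $\int_0^Tu^{-1/d}\,du\le2T^{(d-1)/d}$. $\square$

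### 2.2 Pricing Loss

A bisection can now forfeit a sale, so we use the threshold to limit the number of bisections. Write
$$R=(LT)^{d/(d+1)},\qquad\text{so that}\qquad R/T=LR^{-1/d}.$$

**Theorem 4.** *With $\varepsilon=48R/T$, the regret of Algorithm 1 for the pricing loss is at most $49(LT)^{d/(d+1)}$.*

*Proof.* If there are $N\ge1$ bisecting rounds, Lemma 3 gives
$$48LR^{-1/d}=\varepsilon\le w_{(N)}\le48LN^{-1/d}.$$
Thus at most $R$ rounds bisect, and each of them loses at most $1$. Every other round makes a sale at price $a_t$ and loses at most $w_t<\varepsilon$. The regret is therefore at most $R+T\varepsilon=49R$. $\square$

## 3 Matching lower bounds

The results of this section apply to randomized learners, and they allow $L<1$. In each proof we fix the contexts and draw $f$ at random. Some fixed $f$ then forces at least the average regret.

**Theorem 5.** *If $L\le T^{1/d}$, every learner has worst-case expected regret at least $\frac14LT^{(d-1)/d}$ for the symmetric loss.*

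**Theorem 6.** *If $L\le T^{1/d}$, every learner has worst-case expected regret at least $\frac18(LT)^{d/(d+1)}$ for the pricing loss.*

Following [8], we hide independent bits at the points of a grid. Given a real number $r\in[L^d,T]$, set
$$n=\lceil r\rceil\le T,\qquad \delta=\tfrac12Lr^{-1/d}\le\tfrac12.$$
The grid $r^{-1/d}\mathbb Z^d$ has $(\lfloor r^{1/d}\rfloor+1)^d>r$ points in $[0,1]^d$. Choose $n$ of them, $z_1,\dots,z_n$. Draw independent uniform bits $\xi_1,\dots,\xi_n\in\{0,1\}$, and let
$$f(x)=\tfrac12+\max\Big\{0,\ \max_i\big(\xi_i\delta-L\|x-z_i\|\big)\Big\}.$$
This function is $L$-Lipschitz and takes values in $[\frac12,1]$. It satisfies $f(z_i)=\frac12+\xi_i\delta$.

*Proof of Theorem 5.* Take $r=T$ and $x_t=z_t$. The guess $y_t$ is independent of $\xi_t$, so its expected loss is at least $\delta/2$. The total is at least $T\delta/2=\frac14LT^{(d-1)/d}$. $\square$

*Proof of Theorem 6.* Take $r=R$. This is a weighted geometric mean of $L^d$ and $T$, so it lies between them, and $\delta=R/(2T)$. Present each $z_i$ for a block of $k=\lfloor T/n\rfloor\ge T/(2n)$ consecutive rounds. Fill any remaining rounds arbitrarily.

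Fix the learner's randomness and all bits other than $\xi_i$. Consider block $i$ in the run with $\xi_i=0$.

- If some price in the block exceeds $\frac12$, this run loses $\frac12$ in that round.
- Otherwise, the run with $\xi_i=1$ has the same prices and feedback through the end of the block, and it loses at least $k\delta$ in the block.

Each block therefore has expected loss at least $\frac12\min(\frac12,k\delta)$. Since $n\ge R$ and $nk\delta\ge R/4$, the total is at least $R/8$. $\square$

In one dimension, the symmetric loss admits a stronger bound than Theorem 5.

**Theorem 7.** *Let $d=1$, $L\le T$ and $K=\lfloor\log_2(1+T/\lceil L\rceil)\rfloor$. Every learner has worst-case expected regret at least $L\sqrt K/8$ for the symmetric loss.*

As in [8], the adversary queries dyadic points while the slopes of $f$ follow a random walk. We shorten the steps of the walk as it approaches $\pm L$, which removes the need for a hitting-time estimate. The proof is in Appendix B.

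## 4 Contextual Pricing for Many Buyers

A product offered to several buyers sells when its price is at most their largest valuation. A maximum of $L$-Lipschitz functions is $L$-Lipschitz, and a single buyer can have any such valuation. Theorems 4 and 6 therefore give the main pricing result of [8].

**Corollary 8.** *For $1\le L\le T^{1/d}$, the optimal regret against any number of buyers with $L$-Lipschitz valuations is $\Theta((LT)^{d/(d+1)})$, with absolute constants.*

For linear buyers, homogeneity saves one dimension, as observed in [8].

**Corollary 9.** *Let $d>1$, and let the valuations be $\langle v_i,x\rangle$ with $v_i\in[0,1]^d$. Then regret $49d^2T^{(d-1)/d}$ is achievable.*

*Proof.* Let $f(x)=\sup_i\langle v_i,x\rangle$. Each of the $d$ faces $\{u\in[0,1]^d:u_j=1\}$ is a copy of $[0,1]^{d-1}$, on which $f/d$ is $1$-Lipschitz with values in $[0,1]$. Run one copy of the algorithm of Theorem 4 on each face, with horizon $T$.

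At the context $0$, post the price $0$. Any other context equals $\lambda u$, with $0<\lambda\le1$ and $u$ on one of these faces. Pass $u$ to the corresponding copy, and post $d\lambda$ times its guess. The outcome is exactly the feedback that this copy needs, and our loss is at most $d$ times its loss. Each of the $d$ copies loses at most $49T^{(d-1)/d}$. $\square$

We do not address the two questions left open in [8]: the exact rate for linear buyers, and the gap between $\sqrt{\log T}$ and $\log T$ in one dimension.

## A Small Lipschitz Constants

**Lemma 10.** *For $0<L<1$, Theorems 2 and 4 hold with additional regret at most $4/3$ and $3\ln(1/L)$, respectively.*

Some additive term is necessary, because even as $L\to0$ the learner has an unknown constant to find.

*Proof.* Call a bisecting round *wide* if its width exceeds $16L$. The proof of Lemma 3 used $L\ge1$ only to bound the widths by $16L$. It therefore applies unchanged when we rank only the bisecting rounds that are not wide. The proofs of Theorems 2 and 4 then bound the total loss outside the wide rounds.

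For wide rounds $s<t$, inequality (1) gives $w_t\le\frac12w_s+2L\le\frac58w_s$. Hence the $j$-th wide round in time has width at most $(5/8)^{j-1}$. These widths sum to at most $8/3$, so the wide rounds add at most $4/3$ to the symmetric loss.

The $j$-th wide round can exist only if $(5/8)^{j-1}>16L$, which forces $j\le\log_{8/5}(1/L)\le3\ln(1/L)$. Each wide round adds at most $1$ to the pricing loss. $\square$

## B Proof of Theorem 7

Let $q=\lceil L\rceil$ and $\eta=1/(2\sqrt K)$, noting that $K\ge1$. Start with $f_0\equiv\frac12$ and a partition of $[0,1]$ into $q$ equal intervals.

In stage $k=0,\dots,K-1$, query the midpoint of each current interval, and obtain $f_{k+1}$ from $f_k$ as follows. On an interval of length $h$ where $f_k$ has slope $L\sigma$, move the value at the midpoint by
$$\pm\,L\eta(1-|\sigma|)\,h/2,$$
with an independent uniform sign. Keep the values at the endpoints, interpolate linearly, and replace the interval by its two halves. The hidden function is $f=f_K$. The construction uses $q(2^K-1)\le T$ queries, and any remaining rounds are filled arbitrarily.

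The two new slopes are $L(\sigma\pm\eta(1-|\sigma|))$, so by induction all slopes lie in $[-L,L]$. Since $f=\frac12$ at the multiples of $1/q$, it follows that $f$ takes values in $[0,1]$.

Write $\sigma_k=f_k'/L$. The squares of the two numbers $\sigma\pm\eta(1-|\sigma|)$ have average at most $\sigma^2+\eta^2$. For every choice of signs, we thus have $\int_0^1\sigma_k^2\le k\eta^2\le\frac14$. By Cauchy–Schwarz, $\int_0^1|\sigma_k|\le\frac12$.

The value assigned to a midpoint never changes in later stages. Its sign is therefore independent of $f_k$ and all earlier feedback. Given $f_k$, the expected loss at that midpoint is then at least $L\eta(1-|\sigma|)h/2$. Summing over intervals, stage $k$ has conditional expected loss at least
$$\frac{L\eta}{2}\int_0^1(1-|\sigma_k|)\ge\frac{L\eta}{4}.$$
The $K$ stages together contribute at least $KL\eta/4=L\sqrt K/8$. $\square$
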